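# Learning the Endogenous State from Action-Free Videos of Distracted Demonstrators

Claude

*Autonomous unpublished manuscript*

## Abstract

Videos grouped by demonstrator can reveal the controllable state of an environment without action labels. Existing guarantees for this task assume that demonstrators never react to the exogenous noise. If they do react, the true encoder can have the worst possible policy-classification loss. We show that the state can still be learned, without a model of the noise process.

Our setting has finitely many endogenous states, which mix and are covered along every noise path. The demonstrators must differ at every frame. A finite class $\mathcal M$ must contain the true encoder and approximate their latent transition probabilities to a fixed accuracy. For any stationary noise, our procedure `FAIRPol` recovers the state from $n$ clips per demonstrator with error $O(\log|\mathcal M|/n)$, up to a relabeling that may depend on the noise. The relabeling is constant if the noise is partly unpredictable or the transition graph has no symmetry. For every graph with a symmetry, some noise process makes the ambiguity unavoidable.

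The constant in the rate is polynomial if the class also approximates the policy classifier on frame pairs. Otherwise it has an exponential factor, and we prove that no polynomial bound exists. If reactions to the noise are below an inverse-polynomial threshold, an encoder class alone suffices.

## 1 Introduction

Much of what a camera records cannot be controlled by the agent that carries it. The Exogenous Block MDP (Ex-BMDP) of Efroni et al. (2022) models a frame as the rendering of a small endogenous state together with noise that evolves on its own. Unlabeled video cannot separate the two in general (Misra et al., 2024). Knowing which demonstrator produced each video helps. CRAFT (Levine et al., 2025) uses this label to learn deterministic latent dynamics. `CARDPol` (Anonymous, 2026) predicts the label from pairs of frames and shows that the true encoder is a population minimizer of its loss.

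Both results require demonstrators who ignore the noise. Real demonstrators do not. A cyclist has no control over the traffic but steers in response to it. One could declare everything a demonstrator looks at to be endogenous, but that state may be as large as the whole scene. We therefore ask whether policy labels identify what a demonstrator *controls* when this differs from what the demonstrator *watches*.

The obstacle is that a reacting demonstrator correlates the state with the noise. The odds that a frame came from one demonstrator rather than another then depend on the dynamics of the noise, which we do not want to model. One quantity remains simple. Given the past and the noise, the likelihood ratio of the next step involves the next frame only through its endogenous state. We estimate this ratio without estimating the odds of the current frame, and read the state off it.

Under the assumptions of Section 3, our results are as follows.

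- **An objective.** A minimax objective consistently estimates the one-step ratio whenever the class contains it. The state space may be continuous (Theorem 1).
- **State recovery.** For finitely many states, a localized version recovers the number of states, their transition graph and the encoder at rate $1/n$, up to a noise-dependent relabeling. If the graph is rigid or the noise is partly unpredictable, the encoder also discards the noise. A small fixed misspecification leaves no error floor (Theorem 2).
- **Unmodeled distraction.** Sufficiently weak reactions of arbitrary form need no policy class, and polynomially many frame pairs suffice (Corollary 3).
- **Limits.** The relabeling cannot be removed for any non-rigid graph. Misspecification as large as the diversity margin destroys identifiability. The exponential factor in our general bound cannot be replaced by a polynomial (Theorem 5).

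## 2 Related Works

**Learning from Action-free Trajectories.** CRAFT and `CARDPol` are the closest results, and Section 3 describes them. Schur (2026) lets demonstrators depend on the whole observation and notes that their identity resembles an instrumental variable. That work and Lachapelle (2025) identify latent actions at the population level. They do not learn a state encoder that removes noise. Xie et al. (2026) learn agent states from video with an empirically evaluated objective.

**Extracting Controllable Representations.** Noise-independent data collection is also assumed by the multi-step inverse methods that use action labels (Lamb et al., 2023; Islam et al., 2023; Levine et al., 2024). We know of no earlier guarantee for recovering the endogenous state from action-free videos of noise-dependent policies.

**Borrowed Tools.** Our objective combines three known ideas: the variational formula of Nguyen et al. (2010), adversarial conditional moments (Dikkala et al., 2020), and the partial-history importance weights of Hu & Wager (2023). Hu and Wager observe actions, know the policies and assume that the whole system mixes. Here the weights are unknown and only the endogenous state mixes.

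Testing each model against each rival follows Scheffé tournaments (Devroye & Lugosi, 2001) and multicalibration (Hébert-Johnson et al., 2018). Lemma 2 is a localized form of the uniqueness argument for a growth-optimal bet (see Larsson et al., 2025). The graph notions we use are coverings (Boldi & Vigna, 2002) and two-fold automorphisms (Lauri et al., 2011).

## 3 Preliminaries

There are $N\ge2$ demonstrators. The noise path $\omega=(e_t)_{t\in\mathbb Z}$ is a stationary process with the same law for all of them. It need not be Markov, mix, or be recoverable from the frames. A background that stays fixed throughout a video is allowed.

Frames are $x_t=Q(s_t,e_t)$, with any rendering randomness included in $e_t$. The true encoder satisfies $\phi^*(Q(s,e))=s$. Given $\omega$, the state of demonstrator $i$ is a Markov chain on $\mathcal S$ with kernels

$$p_i(s'\mid s,e_t)=\sum_a\pi_i(a\mid s,e_t)\,P_{\rm end}(s'\mid s,a).$$

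Earlier work requires that $\pi_i$ not depend on $e_t$. We use only the kernels $p_i$, so $P_{\rm end}$ could depend on $e_t$ as well.

For a directed graph $G$, let $G(s)$ be the set of successors of $s$. A graph is *primitive* if it is strongly connected and aperiodic.

**Assumption 1 (forgetting and coverage).** *We have $|\mathcal S|\le\bar S$, and there is a primitive graph $G$ such that every $p_i(\cdot\mid s,e)$ has support $G(s)$. For every $i$ and $\omega$:*

*(a) Any two rows of a product of $\tau$ consecutive kernels are within total variation $1/2$.*

*(b) Every edge of $G$ satisfies $P_i(s_0=s,\ s_1=s'\mid\omega)\ge\nu$.*

By (a), there is a unique chain started in the infinite past. We write $P_i$ and $\mathbb E_i$ for its joint law with $\omega$, which is stationary. The learner receives $n$ independent clips from each $P_i$, and $\widehat{\mathbb E}_i$ denotes their average.

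**Models.** A model $m=(H,\phi,q)$ consists of a primitive graph $H$ on at most $\bar S$ codes, an encoder $\phi$ into these codes, and distributions $q_i(\cdot\mid x)$ on $H(\phi(x))$. It predicts the next code and says nothing about the next noise value. The *signature* of a successor $z\in H(\phi(x))$ is the array

$$\ell_{ij}(x,z)=\log\frac{q_i(z\mid x)}{q_j(z\mid x)}.$$

For fixed $\alpha,\gamma\in(0,1]$ and $\zeta>0$, every model must satisfy

$$q_i(z\mid x)\ge\alpha,\qquad \|\ell(x,z)\|_\infty\le\zeta,\qquad \|\ell(x,z)-\ell(x,\tilde z)\|_\infty\ge\gamma \tag{1}$$

at every frame $x$, for all successors $z$ and all successors $\tilde z\ne z$. The last inequality is the diversity condition of CRAFT, imposed frame by frame. The learner knows $\bar S,\tau,\nu,\alpha,\gamma,\zeta$ and has a finite class $\mathcal M$ of models.

**Assumption 2 (approximate realizability).** *Some $m^*=(G,\phi^*,q^*)\in\mathcal M$ satisfies*

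$$\bigl|\log q_i^*(s'\mid Q(s,e))-\log p_i(s'\mid s,e)\bigr|\le\eta$$

*for all $i$, $e$ and edges $(s,s')$.*

A typical class combines an encoder class, a policy class and a grid of tabular dynamics. The next assumption is optional. It says that the class can also approximate the best policy classifier on consecutive frames.

**Assumption 3 (pair odds).** *Every model carries functions $w_{ij}:\mathcal X\to(0,2/\nu]$. For $m^*$, the product $w^*_{ij}(x_0)\exp\ell^*_{ij}(x_0,\phi^*(x_1))$ is within a factor $e^{\kappa/2}$ of the likelihood ratio $dP_i/dP_j$ of $(x_0,x_1)$. Here $\kappa$ is given by (3) with $L=1$.*

**CRAFT and CARDPol.** Besides noise independence, the two predecessors have the following restrictions.

1. CRAFT has a sample bound, but needs deterministic latent dynamics and a fixed initial state.
2. `CARDPol` allows stochastic dynamics and stationary data. It minimizes the cross-entropy of predicting $i$ from $(\phi(x_t),\phi(x_{t+k}))$ for $k\le K$. Its theorem concerns infinite data and a finite noise chain with positive transition probabilities. It does not imply that the encoder discards the noise.

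## 4 FAIRPol: Fair-Bet Action-free Identification from Reactive Policies

### 4.1 The Objective

Take two demonstrators, and view a positive function $\rho(x_0,x_1)$ as a bet on the next frame. The bet is *fair* if its conditional mean given the past is one under demonstrator 2. Among fair bets, the true one-step ratio $\rho^*=dp_1/dp_2$ has the largest mean logarithm under demonstrator 1.

Fairness has to be checked in the situations that demonstrator 1 meets, using the videos of demonstrator 2. Products of $\rho^*$ over earlier steps perform this change of measure. Since $\rho^*$ is unknown, we let an adversary choose the products. A wrong choice cannot harm the true bet, which is fair under every weighting of the past.

Write $\rho_t=\rho(x_t,x_{t+1})$. For a finite class $\mathcal R$, the objective is

$$\widehat J(\rho)=\widehat{\mathbb E}_1[\log\rho_0]-\max_{\rho'\in\mathcal R}\widehat{\mathbb E}_2\bigl[\rho'_{-L}\cdots\rho'_{-1}\,(\rho_0-1)\bigr]. \tag{2}$$

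**Theorem 1.** *Let $\mathcal S$ be any standard Borel space, and of the assumptions above keep only 1(a). Suppose that $\rho^*$ is a function of the two frames and belongs to $\mathcal R$, and that $|\log\rho|\le\zeta$ on $\mathcal R$. With probability at least $1-\delta$, every maximizer $\hat\rho$ of (2) satisfies*

$$\mathbb E_1\Bigl[\log^2\frac{\hat\rho_0}{\rho_0^*}\Bigr]\le Ce^{4\zeta}\Bigl(2^{-\lfloor L/\tau\rfloor}+e^{\zeta L}\sqrt{\log(2|\mathcal R|/\delta)/n}\Bigr).$$

Throughout, $C$ is an absolute constant that may change from line to line. With the other parameters fixed, tuning $L$ gives error $O(n^{-1/(2+3\zeta\tau)})$. For finitely many states we can do much better by restricting the comparison to events on which two models disagree.

### 4.2 The Procedure

Let $c$ be a sufficiently small absolute constant, and put

$$\kappa=\frac{c\,\alpha\gamma^3\nu^2}{N^2L^2},\qquad \theta=\frac{\gamma}{4L}. \tag{3}$$

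Step $t$ is *off-graph* for a model if $\phi(x_{t+1})\notin H(\phi(x_t))$. Set $\ell_{ij,t}=0$ in that case, and $\ell_{ij,t}=\ell_{ij}(x_t,\phi(x_{t+1}))$ otherwise. Let $R_{ij}=\exp\ell_{ij,0}$. The procedure has two modes.

| | Clip mode | Pair mode |
|---|---|---|
| Assumptions | 1, 2 | 1, 2, 3 |
| Frames used | $x_{-2L},\dots,x_1$ | $x_0,x_1$ |
| $L$ | least positive integer with $2^{-\lfloor L/\tau\rfloor}\le\kappa\nu/4$ | $1$ |
| Short weight $V_{ij}$ | $\exp\sum_{t=-L}^{-1}\ell_{ij,t}$ | $w_{ij}(x_0)$ |
| Long weight $W_{ij}$ | $\exp\sum_{t=-2L}^{-1}\ell_{ij,t}$ | $w_{ij}(x_0)$ |
| Range bound $\Lambda$ | $e^{4\zeta L}$ | $2/(\nu\alpha^2)$ |

In clip mode $L=O\bigl(\tau\log\frac{N\tau}{\alpha\gamma\nu}\bigr)$, whatever accuracy is desired.

Fix a model $m$ and a rival $m'$, whose quantities carry primes. Put $\Delta_{ij,t}=\ell'_{ij,t}-\ell_{ij,t}$, and define the following observable events.

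- $D_t$: step $t$ is off-graph for either model, or $\max_{ij}|\Delta_{ij,t}|>\theta$.
- $A$: at $x_0$, some successor in $m$ has a signature more than $\theta$ away, in the sup norm, from the signature of every successor in $m'$. The event $A'$ has the roles exchanged.
- $E_{ij}=\{\Delta_{ij,0}\ge\gamma/2\}$.
- In clip mode, $B_{ij}=D_{-L}\cup\dots\cup D_{-1}$. In pair mode, $B_{ij}=B^+_{ij}\cup B^-_{ij}$, where $B_{ij}^\pm=\{\pm\log(V'_{ij}/V_{ij})>\gamma/4\}$.

Let $\mathcal G$ consist of $1_A$, $1_{A'}$ and, for all $k\ne l$, two further functions. These are $V_{kl}1_{B_{kl}}$ and $V'_{kl}1_{B_{kl}}$ in clip mode, and $1_{B^+_{kl}}$ and $1_{B^-_{kl}}$ in pair mode. The family $\mathcal G$ depends only on frames up to time 0, and is unchanged when $m$ and $m'$ are exchanged.

Model $m$ makes the following claims against $m'$, for all $i\ne j$ and $g\in\mathcal G$. The symbol $\asymp$ stands for both $\preceq$ and $\succeq$.

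$$\begin{aligned}
&\text{(T1)}&P_i(\text{step 0 is off-graph for }m)&\preceq0\\
&\text{(T2)}&\alpha P_i(A)&\preceq P_i(A\cap D_0)\\
&\text{(T3)}&\mathbb E_j[W'_{ij}\,g\,R_{ij}]&\preceq\mathbb E_j[W'_{ij}\,g]\\
&\text{(T4)}&\mathbb E_j[W_{ij}\,g]&\asymp\mathbb E_i[g]\\
&\text{(T5)}&\mathbb E_i[g\,R'_{ij}/R_{ij}]&\preceq\mathbb E_j[W_{ij}\,g\,R'_{ij}]\\
&\text{(T6)}&P_i(E)&\asymp\mathbb E_j[V_{ij}R_{ij}1_E]&&\text{for }E\in\{E_{ij},E_{ji}\}\\
&\text{(T7)}&\nu\,\mathbb E_j[V_{ij}1_{D_t}]&\preceq P_i(D_t)&&\text{for }-L\le t<0\text{, in clip mode only.}
\end{aligned}$$

Claim (T3) is fairness under the rival's weights. Claims (T4)–(T7) say that the model's own weights turn demonstrator $j$ into demonstrator $i$.

A claim $a\preceq b$ *passes* if the empirical values satisfy $\hat a\le e^{3\kappa}\hat b+3\xi$, where

$$\xi=\frac{2\Lambda}{\kappa n}\log\frac{2n_{\rm exp}}{\delta}$$

and $n_{\rm exp}=O(N^4L|\mathcal M|^2)$ is the total number of expectations in all claims. A model *survives* if all its claims against all rivals pass. **`FAIRPol` returns a survivor $(\hat H,\hat\phi,\hat q)$ with the largest number of codes.**

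### 4.3 Guarantees

Define the *codebook* $F_t(s)=\hat\phi(Q(s,e_t))$. It lists the code that each state would receive against the noise at time $t$.

A *symmetry* of $G$ is a sequence $(\sigma_t)_{t\in\mathbb Z}$ of permutations of $\mathcal S$ with $\sigma_{t+1}(G(s))=G(\sigma_t(s))$ for all $s,t$. We call $G$ *rigid* if its only symmetry is the identity. For example, $G$ is rigid if any two states start different numbers of walks of some length.

The noise is *$\lambda$-unpredictable*, for $\lambda\in(0,1]$, if $\mathbb E\operatorname{Var}(u(e_1)\mid e_0)\ge\lambda\operatorname{Var}u(e_1)$ for all bounded $u$. By concavity of the variance, this holds for a Markov chain whose kernel dominates $\lambda$ times its stationary law. In particular, the noise assumed by `CARDPol` is $\lambda$-unpredictable for some $\lambda>0$.

**Theorem 2.** *Run `FAIRPol` in either mode, under the assumptions of that mode with $\eta\le\kappa/(12L)$. Let $\varepsilon,\delta\in(0,1)$ and*

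$$n\ge\frac{C\Lambda\bar S^2}{\kappa^2\,\varepsilon}\log\frac{NL|\mathcal M|}{\delta}.$$

*With probability at least $1-\delta$, the output has exactly $|\mathcal S|$ codes and satisfies the following, where probabilities refer to a fresh noise path.*

*(i) With probability at least $1-\varepsilon$, $F_0$ and $F_1$ are bijections and $F_1(G(s))=\hat H(F_0(s))$ for all $s$.*

*(ii) If $G$ is rigid, there is a fixed bijection $f$ with $\Pr(F_0=f)\ge1-\varepsilon$.*

*(iii) If the noise is $\lambda$-unpredictable, there is a fixed bijection $f$ with $\Pr(F_0=f)\ge1-2\varepsilon/\lambda$.*

The event $F_t=f$ says that the encoder keeps the whole state and none of the noise. This event depends on $e_t$ alone, so the guarantee carries over to every downstream policy. In case (ii), for example, an episode of $T$ frames contains an encoding error with probability at most $T\varepsilon$.

The tolerance $\eta$ does not shrink with $\varepsilon$. Weak reactions therefore need not be modeled at all.

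**Corollary 3.** *Let Assumption 1 hold, and let $\phi^*$ belong to a finite class $\Phi$ of encoders with at most $\bar S$ codes. Take $\kappa$ from pair mode, and set $L_0=\tau\lceil\log_2(16/(\kappa\nu))\rceil$ and $\eta_0=\kappa/(32L_0)$. Suppose that the kernels $p_i(s'\mid s,e)$ are within a factor $e^{\eta_0}$ of unknown kernels $\bar q_i(s'\mid s)$ that satisfy (1). Their dependence on $e$ is otherwise arbitrary. Then the conclusions of Theorem 2 can be achieved from*

$$\operatorname{poly}\bigl(\bar S,N,\tau,\alpha^{-1},\gamma^{-1},\nu^{-1}\bigr)\cdot\frac{\log(2|\Phi|/\delta)}{\varepsilon}$$

*pairs of consecutive frames.*

Appendix A contains the proofs.

## 5 Counterexamples and Lower Bounds

We first show that policy classification itself fails for reacting demonstrators.

**Proposition 4.** *There is an environment with two states and $\frac12$-unpredictable noise that satisfies Assumptions 1 and 2 with $\eta=0$, in which the following holds for every $K$. The true encoder has chance-level `CARDPol` loss, while a binary encoder that is independent of the state has strictly smaller loss.*

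The next theorem shows that three features of Theorem 2 belong to the problem and not to our procedure.

**Theorem 5.** *Each part concerns two environments with $N=2$, and one class of two models for which both environments satisfy Assumptions 1 and 2.*

*(a) **Symmetry.** For every primitive non-rigid $G$, there are two such environments with graph $G$, $\eta=0$ and identical video laws. No encoder has a fixed bijective codebook with probability above $3/4$ in both.*

*(b) **Misspecification.** For every $\gamma\le2/5$, there are two such environments with $\eta=\gamma$, $\frac12$-unpredictable noise and identical video laws. No encoder has a fixed bijective codebook with probability above $1/2$ in both.*

*(c) **Sample size.** For every odd $T\ge3$, there are two such environments with $\eta=0$, $\tau=1$ and $\bar S,\alpha^{-1},\gamma^{-1},\nu^{-1},e^{\zeta}\le2^{O(T)}$. Any learner given clips of total length at most $2^{T^2/2-T-2}$ fails conclusion (i) for $\varepsilon=1/10$, with probability at least $3/8$, in one of them.*

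Part (a) and Theorem 2(ii) give an exact criterion within our assumptions. A transition graph permits recovery up to a fixed relabeling under every noise process if and only if it is rigid.

In part (c), the bound of Theorem 2 is $2^{O(T^2)}$, so its exponent has the right order on that family. Since every parameter is $2^{O(T)}$, Assumption 3 cannot simply be dropped from the polynomial bound. The constructions are in Appendix B.

## 6 Limitations and Conclusion

Policy labels can identify the endogenous state even when the policies respond to noise. In place of noise independence, we need a fixed-accuracy model of the demonstrators' next step. We need no model of how the noise evolves.

Several restrictions remain. Our diversity condition is the one-step condition of CRAFT at every frame, and not the multi-step condition of `CARDPol`, so Theorem 2 does not contain the `CARDPol` theorem. The noise may change transition probabilities but not their support. The procedure enumerates pairs of models, and we claim no computational efficiency and report no experiments. There is a gap between the misspecification that Theorem 2 tolerates and the level that Theorem 5(b) rules out. Parts (b) and (c) of Theorem 5 use noise that is partly hidden from the frames.

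## A Theoretical Guarantees

We use the following **switching fact**. Fix $\omega$, and let

$$\rho^*_t=\frac{p_i(s_{t+1}\mid s_t,e_t)}{p_j(s_{t+1}\mid s_t,e_t)}.$$

Under $P_j$, this ratio has mean one given $\omega$ and the states up to time $t$. Multiplying $P_j(\cdot\mid\omega)$ by $\rho^*_{-k}\cdots\rho^*_t$ gives, up to time $t+1$, the chain that follows $j$ until time $-k$ and $i$ afterwards. The total variation contraction coefficient is submultiplicative. So by Assumption 1(a), the state law of this switched chain $L$ steps after the switch is within $2^{-\lfloor L/\tau\rfloor}$ of the state law under $P_i(\cdot\mid\omega)$.

### A.1 Proof of Theorem 1

Let $J$ be the population version of (2). For $\rho=\rho^*$, every term in the maximum vanishes, so $J(\rho^*)=\mathbb E_1\log\rho^*_0$.

For any other $\rho$, put $r=\rho_0/\rho_0^*\in[e^{-2\zeta},e^{2\zeta}]$ and take $\rho'=\rho^*$. The switching fact gives

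$$\mathbb E_2[\rho^*_{-L}\cdots\rho^*_{-1}(\rho_0-1)]=\mathbb E_2[\rho^*_{-L}\cdots\rho^*_{0}\,(r-1)]\ge\mathbb E_1[r-1]-e^{2\zeta}2^{-\lfloor L/\tau\rfloor}.$$

Therefore

$$J(\rho^*)-J(\rho)\ge\mathbb E_1[r-1-\log r]-e^{2\zeta}2^{-\lfloor L/\tau\rfloor}.$$

By Taylor's theorem, $r-1-\log r\ge\frac12e^{-2\zeta}\log^2r$. Hoeffding's inequality and a union bound over $\mathcal R^2$ give, with probability at least $1-\delta$,

$$\max_\rho|\widehat J(\rho)-J(\rho)|\le Ce^{\zeta(L+1)}\sqrt{\log(2|\mathcal R|/\delta)/n}.$$

The difference $J(\rho^*)-J(\hat\rho)$ is at most twice this bound, which proves the theorem. ∎

### A.2 Proof of Theorem 2

We show that the true model survives, that any two survivors agree on single steps, and that agreement on single steps determines the whole state.

**Lemma 1.** *With probability at least $1-\delta$, $m^*$ survives, and every claim $a\preceq b$ of every survivor satisfies*

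$$a\le e^{5\kappa}b+6\xi. \tag{4}$$

*Proof.* We first check that every claim of $m^*$ satisfies $a\le e^\kappa b$.

No step is off-graph for $m^*$, which gives (T1). Now condition on $\omega$ and the states up to time 0. On $A$, a successor witnessing $A$ is drawn with probability at least $e^{-\eta}\alpha$, and then $D_0$ occurs. This gives (T2). The conditional mean of $R^*_{ij}$ under $P_j$ lies in $[e^{-2\eta},e^{2\eta}]$, which gives (T3).

In pair mode, (T5) and (T6) follow directly from Assumption 3. For (T4), insert $R^*_{ij}$ at the cost of a factor $e^{2\eta}$, and then apply Assumption 3.

In clip mode, replacing every $\exp\ell^*_{ij,t}$ in a weight by $\rho_t^*$ costs a factor of at most $e^{2\eta(2L+1)}\le e^{\kappa/2}$. At $L$ steps after a switch, each state probability is within $\kappa\nu/4$ of its value under $P_i(\cdot\mid\omega)$, and that value is at least $\nu$. From then on both chains use the same kernels. Hence every nonnegative function of the frames from that time on has expectations within a factor $e^{\kappa/2}$ under the two chains.

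Switching at $-2L$ gives (T4) and (T5), because $g$ and $gR'_{ij}/R_{ij}$ depend only on frames from time $-L$ on. Switching at $-L$ gives (T6). For (T7), the switched chain gives each state at time $t$ probability at most $1\le\nu^{-1}P_i(s_t=\cdot\mid\omega)$, and it follows $i$ at step $t$.

Next, every integrand in every claim lies in $[0,\Lambda]$. For such an integrand with mean $a$, Bernstein's inequality gives

$$|\hat a-a|\le\sqrt{2\Lambda au/n}+\Lambda u/n\le\kappa a/2+2\Lambda u/(\kappa n)$$

with probability at least $1-2e^{-u}$. A union bound gives $e^{-\kappa}a-\xi\le\hat a\le e^\kappa a+\xi$ for all integrands at once.

On this event, a claim of $m^*$ has $\hat a\le e^{2\kappa}b+\xi\le e^{3\kappa}\hat b+3\xi$, so it passes. Any passing claim has $a\le e^\kappa(\hat a+\xi)\le e^{5\kappa}b+6\xi$. Here we used $\kappa\le1/100$. ∎

We work on this event from now on. In the next two lemmas, $m$ and $m'$ are any two survivors.

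**Lemma 2.** *For all $i\ne j$ and $g\in\mathcal G$, we have $\mathbb E_i[g\,\Delta_{ij,0}^2]\le C(\kappa\,\mathbb E_i[g]+\xi)$.*

*Proof.* Use (T5) for $m$, then (T3) for $m'$ against $m$, then (T4) for $m$:

$$\mathbb E_i[g\,e^{\Delta_{ij,0}}]\preceq\mathbb E_j[W_{ij}\,g\,R'_{ij}]\preceq\mathbb E_j[W_{ij}\,g]\preceq\mathbb E_i[g].$$

By (4), the left side is at most $e^{15\kappa}\mathbb E_i[g]+C\xi$. Exchanging the two models gives the same bound for $\mathbb E_i[g\,e^{-\Delta_{ij,0}}]$. Add the two bounds and use $e^u+e^{-u}-2\ge u^2$. ∎

The systematic error in Lemma 2 is proportional to $\mathbb E_i[g]$. Each $g$ is supported on disagreements, so this error can be absorbed in the next proof. That is why no error floor appears.

**Lemma 3.** *For every $i$, we have $P_i(A\cup A'\cup D_0)\le C\nu\xi/\kappa$.*

*Proof.* Let $O$ be the event that step 0 is off-graph for either model. By (T1), $P_i(O)\le12\xi$. Put $d=\max_kP_k(D_0)$. Until the last line, the constants $C$ do not depend on $c$.

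*Step 1: the two models offer the same signatures.* We have $\Delta_{kl,0}=\Delta_{il,0}-\Delta_{ik,0}$, so $\sum_j\Delta_{ij,0}^2\ge\theta^2/4$ on $D_0\setminus O$. By (T2) and Lemma 2 with $g=1_A$,

$$\alpha P_i(A)\le CN\theta^{-2}\bigl(\kappa P_i(A)+\xi\bigr).$$

For small $c$, (3) gives $CN\kappa\theta^{-2}\le\alpha/2$. The same argument applies to $A'$. Hence

$$P_i(A\cup A')\le\frac{CNL^2\xi}{\alpha\gamma^2}. \tag{5}$$

*Step 2: the remaining disagreements are large.* Outside $O\cup A$, the signature of $\phi(x_1)$ is within $\theta$ of the signature of some successor $z'$ in $m'$. If $z'=\phi'(x_1)$, then $D_0$ does not occur. Otherwise (1) gives $\max_{ij}|\Delta_{ij,0}|\ge\gamma-\theta\ge\gamma/2$. Since $\Delta_{ji,0}=-\Delta_{ij,0}$,

$$D_0\subseteq O\cup A\cup\bigcup_{i\ne j}E_{ij}. \tag{6}$$

*Step 3: a large disagreement is rare unless the weights also disagree.* Fix $i\neq j$ and drop the subscript $ij$. On $E\setminus B$ we have $VR\le e^{-\gamma/4}V'R'$, using $L\theta=\gamma/4$ in clip mode. We also have $R\le1/\alpha$ everywhere. Thus

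$$\mathbb E_j[VR1_E]\le e^{-\gamma/4}\,\mathbb E_j[V'R'1_E]+\alpha^{-1}\mathbb E_j[V1_B1_E].$$

Apply (T6) for both models, noting that exchanging the models exchanges $E_{ij}$ and $E_{ji}$. This gives

$$P_i(E)\le e^{10\kappa-\gamma/4}P_i(E)+C\alpha^{-1}\mathbb E_j[V1_B1_E]+C\xi.$$

For small $c$, we have $e^{10\kappa-\gamma/4}\le e^{-\gamma/8}\le1-\gamma/9$. Therefore

$$P_i(E)\le\frac{C}{\alpha\gamma}\bigl(\mathbb E_j[V1_B1_E]+\xi\bigr). \tag{7}$$

*Step 4: the term where the weights disagree.* In clip mode, apply Lemma 2 to the pair $(j,i)$ with $g=V1_B$. Since $\Delta_{ij,0}^2\ge\gamma^2/4$ on $E$,

$$\mathbb E_j[V1_B1_E]\le C\gamma^{-2}\bigl(\kappa\,\mathbb E_j[V1_B]+\xi\bigr).$$

By (T7) and stationarity, $\mathbb E_j[V1_B]\le CL(d+\xi)/\nu$. Substituting in (7) and using $\kappa L\le\nu$ gives

$$P_i(E_{ij})\le\frac{C}{\alpha\gamma^3}\Bigl(\frac{\kappa Ld}{\nu}+\xi\Bigr). \tag{8}$$

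In pair mode, $V\le e^{-\gamma/4}V'$ on $B^+$. Then (T4) for both models gives $P_i(B^+)\le e^{10\kappa-\gamma/4}P_i(B^+)+C\xi$, so $P_i(B^+)\le C\xi/\gamma$. The same holds for $B^-$. By (T4) again, $\mathbb E_j[V1_B]\le C\xi/\gamma$, and (8) follows from (7).

*Step 5: absorbing the error.* Given $\omega$, each edge has probability at most 1 under $P_k$ and at least $\nu$ under $P_i$. Hence $P_k(E_{ij})\le P_i(E_{ij})/\nu$ for all $k$. Combining (5), (6) and (8),

$$d\le\frac{CN^2L\kappa}{\alpha\gamma^3\nu^2}\,d+\frac{CN^2L^2\xi}{\alpha\gamma^3\nu}.$$

For small $c$, the coefficient of $d$ is at most $1/2$. By (3), both $d$ and the right side of (5) are then at most $C\nu\xi/\kappa$. ∎

**From single steps to states.** Let $m$ be any survivor, with graph $H$ and codebooks $F_t$, and take $m'=m^*$. The event $A\cup A'\cup D_0$ is a set of frame pairs. Call step $t$ of $\omega$ *clean* if $(Q(s,e_t),Q(s',e_{t+1}))$ lies outside this set for every edge $(s,s')$ of $G$.

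If step 0 is not clean, the event has conditional probability at least $\nu$. By Lemma 3 and the choice of $n$, each step therefore fails to be clean with probability

$$\beta\le C\xi/\kappa\le\varepsilon/(4\bar S^2).$$

We claim that at a clean step,

$$F_{t+1}\text{ maps }G(s)\text{ bijectively onto }H(F_t(s))\quad\text{for every }s. \tag{9}$$

The map goes into $H(F_t(s))$ and changes signatures by at most $\theta$, because $D_0$ is avoided. It is injective because true signatures are $\gamma$-separated and $2\theta<\gamma$. For surjectivity, take $z\in H(F_t(s))$. Since $A$ is avoided, the signature of $z$ is within $\theta$ of the true signature of some $s'\in G(s)$. The signatures of $z$ and $F_{t+1}(s')$ are then within $2\theta$, so $z=F_{t+1}(s')$. This proves (9).

**Proof of (i).** Every state has a predecessor, so (9) gives $F_{t+1}(\mathcal S)=H(F_t(\mathcal S))$. Wielandt (1950) showed that in a primitive graph on $k$ vertices, any two vertices are joined by a walk of every length at least $(k-1)^2+1$. After $\bar S^2$ consecutive clean steps, the codebook is therefore onto. Such a run has positive probability, so every survivor has at most $|\mathcal S|$ codes. Since $m^*$ survives, the output has exactly $|\mathcal S|$ codes.

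Now let $m$ be the output. Call $\omega$ *good* if steps $-2\bar S^2,\dots,\bar S^2$ are clean. This has probability at least $1-\varepsilon$. On a good path, $F_t$ is a bijection and (9) holds for all $|t|\le\bar S^2$. This proves (i).

**Proof of (ii).** Fix one good path, with codebooks $F^\circ_t$. For any other good path, (9) shows that $\sigma_t=(F^\circ_t)^{-1}F_t$ satisfies the symmetry relation throughout $|t|\le\bar S^2$.

Let $K_r$ be the set of permutations that can be continued $r$ steps forward under this relation. These sets form a decreasing chain of subgroups of the symmetric group, and $K_r$ determines $K_{r+1}$. The chain is therefore constant from some $r\le\log_2\bar S!\le\bar S^2$ on. Every element of $K_{\bar S^2}$ thus has a successor in $K_{\bar S^2}$ and can be continued forever.

The same argument applies backwards, so $\sigma_0$ is part of a symmetry of $G$. Rigidity gives $F_0=F_0^\circ$.

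**Proof of (iii).** Choose a predecessor $s$ for each state $s'$. If step 0 is clean, then $F_1(s')$ is the unique successor at the frame $Q(s,e_0)$ whose signature is within $\theta$ of the true signature of $s'$. So there is a function $\Psi$ with $\Pr(F_1\ne\Psi(e_0))\le\beta$.

On the other hand, $F_1$ is a function of $e_1$. Put $\pi_f=\Pr(F_1=f)$. Unpredictability gives

$$2\beta\ge\sum_f\mathbb E\bigl(1_{F_1=f}-1_{\Psi(e_0)=f}\bigr)^2\ge\lambda\sum_f\pi_f(1-\pi_f)\ge\lambda\bigl(1-\max_f\pi_f\bigr).$$

By stationarity, some $f$ has $\Pr(F_0=f)\ge1-\varepsilon/(2\lambda)$. If $2\varepsilon<\lambda$, this event meets the event in (i), so $f$ is a bijection. Otherwise (iii) is trivial. ∎

### A.3 Proof of Corollary 3

For each $\phi\in\Phi$ and each primitive graph on its codes, consider all tabular families $q_i(z'\mid z)$ that satisfy (1). Keep a maximal $\eta_0$-separated subset in the sup norm of $\log q$. Let $\mu_i$ be the stationary law of $q_i$, and set $w_{ij}(x)=\mu_i(\phi(x))/\mu_j(\phi(x))$. Discard any model in which some $w_{ij}$ exceeds $2/\nu$. The resulting class has

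$$\log|\mathcal M|\le\log|\Phi|+CN\bar S^2\log\bigl(2+\eta_0^{-1}\log(1/\alpha)\bigr).$$

One family $q^*$ for $(G,\phi^*)$ is within $\eta_0$ of $\bar q$. It is therefore within $2\eta_0\le\kappa/16$ of the true kernels, which is the accuracy required in Assumption 2.

Fix $\omega$. The vector $\mu_i=\mu_i(q_i^*)^{L_0}$ is within a factor $e^{2\eta_0L_0}=e^{\kappa/16}$ of the law obtained by running the true kernels from $\mu_i$ over the last $L_0$ steps. By Assumption 1, that law is within a factor $1\pm\kappa/16$ of $P_i(s_0=\cdot\mid\omega)$. Hence $\mu_i(s)q^*_i(s'\mid s)$ is within a factor $e^{\kappa/4}$ of $P_i(s_0=s,s_1=s'\mid\omega)$.

In particular $w^*_{ij}\le2/\nu$, so this model was not discarded. Comparing $i$ with $j$ and integrating over $\omega$ gives Assumption 3. Now apply Theorem 2 in pair mode. ∎

## B Counterexamples

In every construction, an action chooses the next state. Except in B.2, the two demonstrators are labeled $+$ and $-$.

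### B.1 Proof of Proposition 4

Let $x=(s,e)\in\{\pm1\}^2$, where $e$ flips with probability $1/4$ at each step. The noise kernel dominates half the uniform law, so $\lambda=1/2$. Let

$$p_\pm(s'\mid s,e)=\tfrac12\bigl(1\pm\tfrac12s'e\bigr).$$

Assumption 1 holds with $\tau=1$ and $\nu=1/16$. The model $q^*=p$ satisfies (1) with $\alpha=1/4$ and $\gamma=1$.

Negating the noise path preserves its law and exchanges the demonstrators. The state process therefore has the same law under both, and $\phi^*$ has loss $\log2$.

In contrast, $\mathbb E_\pm[s_te_t]=\pm1/4$, so the encoder $se$ has strictly smaller loss. Negating $s$ and $e$ together preserves each demonstrator's law and fixes $se$. Hence $s$ is uniform given $se$. ∎

### B.2 Proof of Theorem 5(a)

Choose noise-independent kernels on $G$, with $q_1$ uniform over successors and $q_2$ giving them distinct positive probabilities. They satisfy (1) and Assumption 1 for some constants.

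The symmetries of $G$ form a compact group, on which the shift is an automorphism. Draw $(\sigma_t)$ from its Haar measure. This process is stationary, and $\sigma_0$ is uniform on a nontrivial group. Put $e_t=(\sigma_t,\sigma_{t+1})$ and $x_t=(s_t,e_t)$.

In the first environment, the state is $s_t$ and follows $q_i$. The second environment has the same frames, but its state is $\sigma_t(s_t)$. Its kernels are

$$\tilde p_i(b\mid a,e_t)=q_i(\sigma_{t+1}^{-1}b\mid\sigma_t^{-1}a).$$

These have support $G$, are functions of the frame, and satisfy the assumptions with the same constants. The class consists of the two true models.

The two codebooks of any encoder are related by $\tilde F_0=F_0\circ\sigma_0^{-1}$. If each equaled a fixed bijection with probability above $3/4$, then $\sigma_0$ would take a single value with probability above $1/2$. This is impossible. ∎

### B.3 Proof of Theorem 5(b)

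Put $a=\gamma/4\le1/10$. Let the $f_t$ be independent uniform signs. Let $c_{t+1}$ equal $f_t$ with probability $3/4$ and $-f_t$ otherwise, independently over $t$. The chain $e_t=(c_t,f_t)$ has a uniform stationary law and transition probabilities at least $1/8$, so $\lambda=1/2$. States are signs, with

$$p_\pm(s'\mid s,e_t)=\tfrac12\bigl(1\pm as'(1+2f_t)\bigr).$$

The first environment displays $(s_t,\ s_tc_t)$, and the second displays $(s_tc_t,\ s_t)$.

The two models read the first and the second coordinate respectively. Both use $q_\pm(z)=\frac12(1\pm az)$. Their signatures are separated by $2\log\frac{1+a}{1-a}\ge\gamma$. Their misspecification is $\log\frac{1-a}{1-3a}\le\frac{2a}{1-3a}\le\gamma$.

Given the frames up to time $t$, the sign $f_t$ is uniform. Averaging over it,

$$\Pr(s_{t+1}=u,\ c_{t+1}=c\mid x_{\le t})=\tfrac14\bigl(1\pm au(1+c)\bigr).$$

So in both environments the frames $(u,v)$ are independent, with law $\frac14(1\pm a(u+v))$.

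A codebook depends only on the uniform sign $c_0$. If it equals a fixed bijection with probability above $1/2$, it does so always. The encoder would then be a bijective function of $u$ alone by the first environment, and of $v$ alone by the second. This is impossible. ∎

### B.4 Proof of Theorem 5(c)

We build a decoy bit that behaves exactly like a controlled bit, except after a rare run of out-of-character moves. Put $\chi=2^{-T}$ and $a=4^{-T}/2$.

**States and noise.** There are three kinds of state:

- words $b$ over $\{\pm1\}$ of length at most $T$;
- *lanes* $(b,k)$, with $|b|<T$ and $k\in\{1,2,3\}$;
- *final states* $(b,u)$, with $|b|=T$ and $u\in\{\pm1\}$.

At each time, the noise independently draws a uniform non-constant triple $y_t\in\{\pm1\}^3$, a fair coin and a uniform random number. It also stores the previous $2T+1$ triples.

**Dynamics.** A final state returns to the empty word. Every other state returns to the empty word with probability $1/2$, and otherwise moves as follows.

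- A word of length less than $T$ moves to one of its lanes. The probabilities are $(1,2,3)/6$ for demonstrator $+$ and $(3,1,2)/6$ for demonstrator $-$.
- In lane $k$ at time $t$, the frame shows the *arrow* $y_{t,k}$. Demonstrator $\pm$ appends the letter $\pm y_{t,k}$ to $b$ with probability $1-\chi$, and the opposite letter otherwise.
- A word of length $T$ moves to $(b,u)$, where $u$ has mean $\pm a$.

**Frames.** A word displays only itself, and a lane displays itself and its arrow. At a final state, let $h_r$ be the majority sign of the triple at the time when letter $r$ was chosen. That time lies a fixed number of steps in the past, so $h_r$ is a function of the current noise. Define

$$Y=\operatorname{Maj}(3b_1h_1,\dots,3b_Th_T),$$

where $\operatorname{Maj}$ is the multilinear extension of the majority function. Its coefficients have absolute value at most one, so $|Y|\le4^T$.

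If the current coin is heads, the decoy is $v=u$. Otherwise $v$ is a sign with mean $aY\in[-\frac12,\frac12]$, generated from the current uniform number without reference to $u$. The first environment displays $(b,u,v)$, and the second displays $(b,v,u)$.

**Assumptions.** The kernels are functions of the frame, so the two true models form a class with $\eta=0$. The graph is primitive, and the returns to the empty word give $\tau=1$.

The likelihood ratios of the successors are:

- $1,\ \frac13,\ 2,\ \frac32$ at a short word;
- $1$ and $(\frac{1-\chi}{\chi})^{\pm1}$ in a lane;
- $1$ and $(\frac{1+a}{1-a})^{\pm1}$ at a word of length $T$.

Thus (1) holds with $\alpha=\chi/2$, $\gamma=2a$ and $\zeta=T\log2$.

Every triple contains both signs. So for every $\omega$, either demonstrator extends a short word by any prescribed letter in two steps with probability at least $1/48$. The empty word always has probability at least $1/2$. Hence we may take $\nu=\frac12\,48^{-T}\alpha^2$.

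**The videos are nearly indistinguishable.** Delete the two displayed bits from every final frame, and call the resulting infinite video the *skeleton*. It has the same law in both environments.

The skeleton depends on each triple through at most one displayed arrow. Given that arrow, the triple's majority has mean one third of the arrow, and different triples remain independent. Let $\sigma_r$ be letter $b_r$ times its arrow. By multilinearity,

$$\mathbb E[Y\mid\text{skeleton}]=\operatorname{Maj}(\sigma_1,\dots,\sigma_T).$$

Different final frames use disjoint sets of triples, so their bit pairs are independent given the skeleton. Suppose $\operatorname{Maj}(\sigma)$ equals the demonstrator's sign. On tails, $u$ and $v$ are then independent with the same mean. On heads they are equal. In either case the law of the pair is unchanged by swapping.

A given frame is final with the wrong majority with probability at most $2^T\chi^{T/2}=2^{T-T^2/2}$. So for clips of total length at most $2^{T^2/2-T-2}$, the two data distributions are within total variation $1/4$.

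**No output is correct in both environments.** Suppose that $(\hat H,\hat\phi)$ satisfies (i) with $\varepsilon=1/10$ in both. Fix a word $b$ of length $T$. The frames of $b$ and of the empty word $\varnothing$ do not depend on the noise. Whenever the event in (i) holds, the two final states of $b$ therefore receive the two elements of the fixed set

$$\hat H(\hat\phi(b))\setminus\{\hat\phi(\varnothing)\}.$$

Each of the following noise events at time 1 has probability at least $1/8>\varepsilon$, so each meets the event in (i).

| Noise event | Frames of the two final states |
|---|---|
| First environment, tails, $v=+$ | $(b,+,+)$ and $(b,-,+)$ |
| Second environment, tails, $v=-$ | $(b,-,+)$ and $(b,-,-)$ |
| Heads | $(b,+,+)$ and $(b,-,-)$ |

Three frames would thus receive pairwise distinct codes from a set of size two, which is impossible.

The learner's two success probabilities therefore sum to at most $1+1/4$. One of them is at most $5/8$. ∎
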